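# MULTI-STEP INERTIAL BREGMAN PROJECTION ALGORITHMS FOR THE SPLIT FEASIBILITY PROBLEM: REMOVAL OF THE SAFEGUARD AND STEPSIZE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Halpern-type Bregman projection algorithm of Hao and Zhao for the split feasibility problem in real Hilbert spaces. Its inertial point is a convex combination of past dual iterates. For an $\alpha$-strongly convex kernel, possibly nonsmooth, we prove strong convergence without the safeguard on the inertial parameters. Any finite memory is allowed, provided the weight of the latest iterate stays away from zero. For convergent weights, we replace the stepsize bound $2\alpha/\|A\|^2$ by an explicit bound that is never smaller. For constant two-step parameters $0\le\tau\le\varpi<1$ with $\varpi(\varpi+\tau)\le\tau(1+\tau)$, the exact threshold over all problems and kernels is $2(1+\varpi-\tau)\alpha/\|A\|^2$. Over all constant finite memories with positive weight on the latest iterate, the supremum of the thresholds is exactly $3\alpha/\|A\|^2$.

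**Keywords.** Split feasibility problem, Bregman projection, multi-step inertia, strong convergence, stepsize threshold, self-adaptive stepsize.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP), a model for inverse problems due to Censor and Elfving [3], asks for a point $\hat\phi$ with
$$\hat\phi\in C\quad\text{and}\quad A\hat\phi\in Q.\tag{1.1}$$
We write
$$h(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \Theta=\operatorname*{arg\,min}_{x\in C}h(x).$$
If (1.1) is consistent, then $\Theta$ is its solution set.

Byrne's CQ algorithm [2] is the iteration
$$\phi_{m+1}=P_C\big(\phi_m-\sigma A^*(I-P_Q)A\phi_m\big),\qquad 0<\sigma<2/\|A\|^2.$$
López et al. [11] avoided computing $\|A\|$ by taking stepsizes proportional to $h(\phi_m)/\|\nabla h(\phi_m)\|^2$. For variational inequalities, Jolaoso et al. [8] combined Bregman projections with Halpern anchoring and inertia in the dual variables.

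In [7], Hao and Zhao proposed the two-step scheme
$$\begin{cases}
\nabla e(\varphi_m)=(1-\varpi_m)\nabla e(\phi_m)+(\varpi_m-\tau_m)\nabla e(\phi_{m-1})+\tau_m\nabla e(\phi_{m-2}),\\
\psi_m=\Pi_C^e\nabla e^*\big(\nabla e(\varphi_m)-\sigma_mA^*(I-P_Q)A\varphi_m\big),\\
\nabla e(\phi_{m+1})=\kappa_m\nabla e(\phi_1)+(1-\kappa_m)\nabla e(\psi_m).
\end{cases}\tag{1.2}$$
Here $\kappa_m\to0$, $\sum\kappa_m=\infty$ and $0<\tau_m\le\varpi_m\le1/2$. The kernel $e$ is $\alpha$-strongly convex, Legendre, uniformly Fréchet differentiable and bounded on bounded sets. They also impose the safeguard
$$\varpi_m\big(\|\nabla e(\phi_m)-\nabla e(\phi_{m-1})\|+\|\nabla e(\phi_{m-1})-\nabla e(\phi_{m-2})\|\big)\le\vartheta_m,\tag{1.3}$$
with $\sum\vartheta_m<\infty$ and $\vartheta_m=o(\kappa_m)$. Their main theorem [7, Theorem 3.3] states that $\phi_m\to\Pi^e_\Theta(\phi_1)$ if (1.1) is consistent and $0<\liminf\sigma_m\le\limsup\sigma_m<2\alpha/\|A\|^2$.

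The safeguard makes the inertia asymptotically negligible, and dispensing with such rules is not a new aim. Okeke, Adamu and Okorie [13] obtained strong convergence without one for a self-adaptive two-step method for the SFP. Iterations on averages of the past orbit were studied in Hilbert geometry by Combettes and Pennanen [4]. Larger stepsizes are known for other schemes: Giselsson [5] proved weak convergence up to twice the classical bound by adding a relaxed projection correction, also for nonlinear Lipschitz kernels. To our knowledge, it has not been determined which stepsizes the averaging in (1.2) permits for general kernels.

We prove the following results.

1. The theorem of [7] holds without (1.3), without smoothness or boundedness of $e$, and for any finite memory whose latest weight stays away from zero. Consistency can be replaced by $\Theta\cap\operatorname{dom}e\neq\emptyset$. An extended-valued $e$ is allowed if $C$ meets $\operatorname{int}\operatorname{dom}e$.
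2. If $(\varpi_m,\tau_m)\to(\varpi,\tau)$ with $0\le\tau<\varpi<1$, then (1.2) converges for stepsizes strictly beyond $2\alpha/\|A\|^2$. Under (1.3), no such extension holds in general.
3. For constant $0\le\tau\le\varpi<1$ with $\varpi(\varpi+\tau)\le\tau(1+\tau)$, the exact threshold over all problems and kernels is $2(1+\varpi-\tau)\alpha/\|A\|^2$. For the other constant parameters we give two-sided bounds.
4. Every constant finite memory with positive latest weight has a threshold below $3\alpha/\|A\|^2$, and the constant $3$ cannot be lowered.

Several of our tools are borrowed. Nonsmooth kernels are handled as in Lorenz, Schöpfer and Wenger [12], and the gradient step is estimated as in [5]. Lemma 2.4 follows the frequency-domain method brought into optimization by Lessard, Recht and Packard [9] and applied to mirror descent in [10]. Counterexamples built from roots of unity and convex interpolation were used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [6].

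Section 2 contains the auxiliary results. Sections 3 and 4 treat prescribed and self-adaptive stepsizes, respectively. Section 5 constructs the counterexamples and identifies the thresholds.

## 2. Preliminaries

Let $e:H_1\to(-\infty,+\infty]$ be proper, lower semicontinuous and $\alpha$-strongly convex, with conjugate $e^*$. Set
$$G(x,p)=e(x)+e^*(p)-\langle p,x\rangle .$$
If $e$ is differentiable at $v$, then $G(x,\nabla e(v))$ is the Bregman distance $B_e(x,v)$. The function $G$ is convex in $p$, and for $x,x'\in\operatorname{dom}e$,
$$G(x,p)-G(x',p)=e(x)-e(x')-\langle p,x-x'\rangle\tag{2.1}$$
is affine in $p$. We use the following standard facts.

**Lemma 2.1** ([1]).

(a) *The function $e^*$ is finite and has a Lipschitz gradient. Moreover, $v=\nabla e^*(p)$ if and only if $p\in\partial e(v)$, and then $G(v,p)=0$ and $G(x,p)\ge\frac\alpha2\|x-v\|^2$ for all $x$.*

(b) *$G(\cdot,p)$ has a unique minimizer on every closed convex set meeting $\operatorname{dom}e$. If $C\cap\operatorname{int}\operatorname{dom}e\ne\emptyset$, then $\psi\in C$ is the minimizer on $C$ if and only if some $\xi\in\partial e(\psi)$ satisfies $\langle p-\xi,x-\psi\rangle\le0$ for all $x\in C$.*

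(c) *The function $h$ is convex with gradient $A^*(I-P_Q)A$, and $I-P_Q$ is firmly nonexpansive.*

**Definition 2.2.** A *memory* is a probability vector $w=(w_1,\dots,w_N)$ with $w_1>0$. Put $t_j=\sum_{i>j}w_i$ and
$$W(\zeta)=\sum_{i=1}^Nw_i\zeta^i,\qquad T(\zeta)=\sum_{j=0}^{N-1}t_j\zeta^j,\qquad R(\zeta)=\sum_{i=1}^Nw_i|1+\zeta+\dots+\zeta^{i-1}|^2 .$$
Then $R\ge w_1$ and $1-W=(1-\zeta)T$. On the unit circle, $2\operatorname{Re}(1-W)=|1-\zeta|^2R$. Define
$$\gamma(w)=1-\max_{|\zeta|=1}\frac{|T(\zeta)|^2}{R(\zeta)},\qquad \beta(w)=-\min\{W(\zeta):|\zeta|=1,\ W(\zeta)\in\mathbb R\}.$$

**Lemma 2.3.** *For every memory, $0\le\gamma(w)<1$ and $0<\beta(w)\le1$, and $T$ has no zero in the closed unit disc. If $w=(1-\varpi,\varpi-\tau,\tau)$ with $0\le\tau\le\varpi<1$, then*
$$\gamma(w)=\min\Big\{\varpi-\tau,\ 1-\frac{(1+\varpi+\tau)^2}{1+3\varpi+5\tau}\Big\}
=\varpi-\tau-\frac{4\,[\varpi(\varpi+\tau)-\tau(1+\tau)]_+}{1+3\varpi+5\tau},\tag{2.2}$$
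*and this number is positive exactly when $\tau<\varpi$.*

*Proof.* Since $T=\sum_iw_i(1+\dots+\zeta^{i-1})$, Jensen's inequality gives $|T|^2\le R$. Also $T(1)\ge1$. Hence $0\le\gamma(w)<1$.

If $|\zeta|\le1$ and $W(\zeta)=1$, then $\zeta=1$ because $w_1>0$. So $T$ has no zero in the closed disc.

Since $W(0)=0$, the open mapping theorem shows that the least real value of $W$ on the closed disc is negative and is attained on the circle. Together with $|W|\le1$, this gives $0<\beta(w)\le1$.

In the two-step case, for $\gamma\ge0$, the function $(1-\gamma)R-|T|^2$ on the circle is a quadratic polynomial in $\operatorname{Re}\zeta$ with leading coefficient $-4\gamma\tau\le0$. It is therefore nonnegative if and only if it is nonnegative at $\zeta=\pm1$. Now
$$T(-1)=R(-1)=1-\varpi+\tau,\qquad T(1)=1+\varpi+\tau,\qquad R(1)=1+3\varpi+5\tau,$$
which gives the first formula. The second follows by expansion. Finally, $R(1)-T(1)^2$ is the variance of the distribution $w$ on $\{1,2,3\}$, and it is positive when $w_1,w_2>0$. □

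**Lemma 2.4.** *Let $w$ be a memory with $N\ge2$, and let $\gamma=\gamma(w)$. For sequences $\{u_m\}$, $\{x_m\}$ in $H_1$, put*
$$L_m=\sum_{i=1}^Nw_i\|x_m-u_{m-i}\|^2,\qquad E_m=\|x_m-u_m\|^2.$$
*There are real numbers $S_m$, and a constant $K$ depending only on $w$, such that*

(a) $L_m-\gamma E_m\ge S_{m-1}-S_m$;

(b) $|S_m|\le K\sum_{j=0}^{N-2}(L_{m-j}+E_{m-j})$;

(c) $S_m\le U_m:=\sum_{j=0}^{N-1}t_j\|u_{m-j}\|^2$.

*Proof.* Put $d_m=u_m-u_{m-1}$. Minimizing over $x_m$ gives
$$L_m-\gamma E_m\ge\sum_{i=1}^Nw_i\|d_m+\dots+d_{m-i+1}\|^2-\frac1{1-\gamma}\Big\|\sum_{j=0}^{N-1}t_jd_{m-j}\Big\|^2 .\tag{2.3}$$
Write the right side as $\sum_{j,k=0}^{N-1}a_{jk}\langle d_{m-j},d_{m-k}\rangle$ with $(a_{jk})$ real and symmetric. On the unit circle,
$$\sum_{j,k}a_{jk}\zeta^{j-k}=R(\zeta)-\frac{|T(\zeta)|^2}{1-\gamma}\ge0 .$$
By the Fejér–Riesz theorem [14, Section 1.2], this nonnegative cosine polynomial equals $|\sum_{j=0}^{N-1}\ell_j\zeta^j|^2$ for some real $\ell_j$. Thus every diagonal of the matrix $c_{jk}=a_{jk}-\ell_j\ell_k$ has sum zero.

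Set $\varsigma_{jk}=-\sum_{l=0}^{\min(j,k)}c_{j-l,k-l}$, with $\varsigma_{jk}=0$ when an index is $-1$. Then $c_{jk}=\varsigma_{j-1,k-1}-\varsigma_{jk}$, and $\varsigma_{jk}=0$ when $\max(j,k)=N-1$. With
$$S_m=\sum_{j,k=0}^{N-2}\varsigma_{jk}\langle d_{m-j},d_{m-k}\rangle,$$
the right side of (2.3) equals $\|\sum_j\ell_jd_{m-j}\|^2+S_{m-1}-S_m$. This proves (a). Part (b) follows from $\|d_m\|^2\le2E_m+2L_m/w_1$.

For (c), fix $m$. Both sides depend only on $u_m,\dots,u_{m-N+1}$, so we may redefine $x_l=u_l=\sum_iw_iu_{l-i}$ for $l>m$. Then $E_l=0$ and
$$L_l=\sum_iw_i\|u_{l-i}\|^2-\|u_l\|^2=U_{l-1}-U_l .$$
Hence $\sum_{l>m}L_l\le U_m$, and $S_l\to0$ by (b). Summing (a) over $l>m$ gives $S_m\le U_m$. □

**Lemma 2.5.** *For $m\ge M$ and $1\le i\le N$, let $v_{m,i}\ge0$ satisfy $v_{m,1}\ge a\in(0,1)$ and $\lambda_m:=1-\sum_iv_{m,i}\ge0$. Given $n\ge M$, define*
$$\pi_j=1\quad(j>n),\qquad \pi_j=\sum_{i=1}^Nv_{j+i,i}\pi_{j+i}\quad(M\le j\le n).$$
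*For a real sequence $b=\{b_j\}$ put*
$$F_k(b)=\sum_{l=k}^{k+N-1}\pi_l\sum_{i>l-k}v_{l,i}b_{l-i},$$
*and let $f_k$ be the value of $F_k$ at the constant sequence $1$. Then the following hold.*

(a) $\sum_{m=M}^n\pi_m\big(b_m-\sum_iv_{m,i}b_{m-i}\big)=F_{n+1}(b)-F_M(b)$.

(b) *$\sum_{m=M}^n\pi_m\lambda_m\le N$ and $a\pi_M\le f_M$. If $\sum\lambda_m=\infty$, then $f_M\to0$ as $n\to\infty$ with $M$ fixed.*

(c) *For each memory $w$ and each $\eta>0$ there is $\delta=\delta(w,\eta)>0$ with the following property. If $|v_{m,i}-w_i|\le\delta$ for all $m\ge M$ and all $i$, then $|\pi_j-\pi_{j+1}|\le\eta\pi_{j+1}$ for all $j\ge M$.*

*Proof.* (a) The sum $F_k(b)$ runs over the pairs $(l,i)$ with $l-i<k\le l$. Passing from $k$ to $k+1$ adds the pairs with $l-i=k$ and removes those with $l=k$. So, for $M\le k\le n$,
$$F_{k+1}(b)-F_k(b)=\pi_kb_k-\pi_k\sum_iv_{k,i}b_{k-i}.$$

(b) In particular $f_{k+1}=f_k+\pi_k\lambda_k$, while $f_{n+1}\le N$. This gives the first bound. Since $\pi_l\ge a\pi_{l+1}$, we have $a\pi_k\le f_k\le Na^{-N}\pi_k$. Therefore
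$$f_M\le N\prod_{k=M}^n\big(1+a^N\lambda_k/N\big)^{-1},$$
which tends to $0$ if $\sum\lambda_k=\infty$.

(c) By Lemma 2.3, $1/T(\zeta)=\sum_{k\ge0}c_k\zeta^k$ with $|c_k|\le K_0q^k$ for some $K_0$ and some $q\in(0,1)$. We may assume $\eta<1-q$. Put $D_j=\pi_j-\pi_{j+1}$ and $\epsilon_j=\pi_j-\sum_iw_i\pi_{j+i}$. Both vanish for $j>n$, and
$$\sum_kt_kD_{j+k}=\epsilon_j,\qquad |\epsilon_j|\le\delta\sum_{i=1}^N\pi_{j+i}.$$
Hence $D_j=\sum_{k\ge0}c_k\epsilon_{j+k}$.

Suppose the assertion holds for all indices larger than $j$. Then $\pi_{j+k+i}\le(1-\eta)^{-k-N}\pi_{j+1}$ for $k\ge0$ and $1\le i\le N$, so
$$|D_j|\le\delta NK_0(1-\eta)^{-N}\sum_{k\ge0}\Big(\frac q{1-\eta}\Big)^k\pi_{j+1}.$$
This is at most $\eta\pi_{j+1}$ for small $\delta$. Backward induction completes the proof. □

## 3. Main Results: MULTI-STEP INERTIAL BREGMAN PROJECTION ALGORITHM

We work under the following assumptions.

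(A1) $e:H_1\to(-\infty,+\infty]$ is proper, lower semicontinuous and $\alpha$-strongly convex, and $C\cap\operatorname{int}\operatorname{dom}e\neq\emptyset$.

(A2) $A\ne0$.

(A3) $\Theta\cap\operatorname{dom}e\ne\emptyset$.

**Algorithm 3.1.** *Fix $N\ge1$, an anchor $\hat p\in H_1$ and starting points $p_0,\dots,p_{N-1}\in H_1$. Take $\{\kappa_m\}\subset(0,1)$ with $\kappa_m\to0$ and $\sum\kappa_m=\infty$.*

***Iterative step:*** *For $m\ge N-1$, take a probability vector $(w_{m,1},\dots,w_{m,N})$ and a stepsize $\sigma_m>0$. Compute*
$$\begin{cases}
y_m=\sum_{i=1}^Nw_{m,i}\,p_{m+1-i},\qquad\varphi_m=\nabla e^*(y_m),\qquad r_m=(I-P_Q)A\varphi_m,\\[2pt]
\psi_m=\operatorname*{arg\,min}_{x\in C}G(x,\,y_m-\sigma_mA^*r_m),\\[2pt]
p_{m+1}=\kappa_m\hat p+(1-\kappa_m)\xi_m,\qquad\phi_{m+1}=\nabla e^*(p_{m+1}),
\end{cases}\tag{3.1}$$
*where $\xi_m\in\partial e(\psi_m)$ is any vector with*
$$\langle y_m-\sigma_mA^*r_m-\xi_m,\ x-\psi_m\rangle\le0\qquad\forall x\in C.\tag{3.2}$$

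**Remark 3.2.** The vector $\xi_m$ exists by Lemma 2.1(b), and it equals $\nabla e(\psi_m)$ for differentiable $e$. In that case, the choice $N=3$, $\hat p=\nabla e(\phi_1)$ and weights $(1-\varpi_m,\varpi_m-\tau_m,\tau_m)$ gives (1.2). The weights may depend on the iterates, since the proof below concerns one fixed run.

**Theorem 3.3.** *Assume (A1)–(A3), and let $z$ be the minimizer of $G(\cdot,\hat p)$ on $\Theta$. Suppose that $\kappa_{m-i}/\sigma_m\to0$ for $1\le i\le N$, which is automatic if $\liminf\sigma_m>0$. Suppose also that one of the following holds:*

(i) *$\liminf_m w_{m,1}>0$ and $\limsup_m\sigma_m<2\alpha/\|A\|^2$;*

(ii) *the weights converge to a memory $w$, and $\limsup_m\sigma_m<2(1+\gamma(w))\,\alpha/\|A\|^2$.*

*Then the sequences $\{\phi_m\}$ and $\{\psi_m\}$ of Algorithm 3.1 converge strongly to $z$.*

*Proof.* If $\gamma(w)=0$, then (ii) is contained in (i). So in case (ii) we assume $\gamma:=\gamma(w)>0$, which forces $N\ge2$. All indices below are taken large. Put
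$$v_{m,i}=w_{m,i}(1-\kappa_{m-i}),\qquad\lambda_m=\sum_iw_{m,i}\kappa_{m-i}=1-\sum_iv_{m,i}.$$
Then $\lambda_m\to0$, $\sum\lambda_m=\infty$, and $v_{m,1}\ge a$ for some $a\in(0,1)$. By (3.1),
$$y_m=\lambda_m\hat p+\sum_iv_{m,i}\xi_{m-i}.\tag{3.3}$$
Write $r^*=(I-P_Q)Az$ and
$$\Delta_m=r_m-r^*,\qquad b_m=G(z,\xi_m),\qquad s_m=G(z,\hat p)-G(\varphi_m,\hat p),\qquad E_m=\|\varphi_m-\psi_m\|^2 .$$
The stepsizes will be used only through the properties
$$\lambda_m/\sigma_m\to0,\qquad\sigma_m\|A^*\Delta_m\|^2\le\rho\alpha\|\Delta_m\|^2,\tag{3.4}$$
where $0<\rho<2$ in case (i) and $0<\rho<2+2\gamma$ in case (ii). Choose $\mu$ with $\rho<2+2\mu$, taking $\mu\in(-1,0)$ in case (i) and $\mu\in(0,\gamma)$ in case (ii).

**Step 1. A one-step inequality.** The map $p\mapsto G(z,p)-G(\varphi_m,p)$ is affine, and $G(\varphi_m,y_m)=0$. So (3.3) and Lemma 2.1(a) give
$$\begin{aligned}
G(z,y_m)&=\lambda_ms_m+\sum_iv_{m,i}\big(b_{m-i}-G(\varphi_m,\xi_{m-i})\big)\\
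&\le\lambda_ms_m+\sum_iv_{m,i}\Big(b_{m-i}-\frac\alpha2\|\varphi_m-\psi_{m-i}\|^2\Big).
\end{aligned}$$
By (2.1), (3.2) and $G(\psi_m,\xi_m)=0$,
$$\begin{aligned}
b_m&=G(z,y_m)-G(\psi_m,y_m)+\langle y_m-\xi_m,z-\psi_m\rangle\\
&\le G(z,y_m)-\frac\alpha2E_m+\sigma_m\langle A^*r_m,z-\psi_m\rangle .
\end{aligned}$$
Since $z$ minimizes $h$ on $C$, we have $\langle A^*r^*,z-\psi_m\rangle\le0$. Firm nonexpansiveness gives $\langle A^*\Delta_m,\varphi_m-z\rangle\ge\|\Delta_m\|^2$. Hence, by Young's inequality and (3.4),
$$\begin{aligned}
\sigma_m\langle A^*r_m,z-\psi_m\rangle&\le-\sigma_m\|\Delta_m\|^2+\sigma_m\|A^*\Delta_m\|\,\|\varphi_m-\psi_m\|\\
&\le-c_0\sigma_m\|\Delta_m\|^2+\frac{\alpha(1+\mu)}2E_m,
\end{aligned}$$
where $c_0=1-\rho/(2+2\mu)>0$. Combining the three estimates, we obtain
$$b_m-\sum_iv_{m,i}b_{m-i}+\frac\alpha2\Lambda_m\le\lambda_ms_m-c_0\sigma_m\|\Delta_m\|^2,\tag{3.5}$$
where
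$$\Lambda_m=\sum_iv_{m,i}\|\varphi_m-\psi_{m-i}\|^2-\mu E_m .$$

**Step 2. The anchor term.** We claim that for all $c,\varepsilon>0$,
$$\lambda_ms_m-c\big(E_m+\sigma_m\|\Delta_m\|^2\big)\le\varepsilon\lambda_m\quad\text{for all large }m.\tag{3.6}$$
Otherwise, along a subsequence,
$$s_m>\varepsilon\qquad\text{and}\qquad c\big(E_m+\sigma_m\|\Delta_m\|^2\big)\le\lambda_mG(z,\hat p).$$
Along it, $E_m\to0$ and $\Delta_m\to0$ by (3.4), and $G(\varphi_m,\hat p)<G(z,\hat p)-\varepsilon$. By Lemma 2.1(a), this subsequence of $\{\varphi_m\}$ is bounded. Let $\hat\phi$ be one of its weak cluster points.

Since $\psi_m\in C$ and $E_m\to0$, we have $\hat\phi\in C$. Weak lower semicontinuity gives
$$h(\hat\phi)\le\tfrac12\|r^*\|^2=h(z),\qquad G(\hat\phi,\hat p)\le G(z,\hat p)-\varepsilon .$$
Thus $\hat\phi\in\Theta$, and the second inequality contradicts the definition of $z$.

**Step 3. A weighted sum.** Use the notation of Lemma 2.5. Sums over $m$ now run from $M$ to $n$, and $K_M$ denotes constants that may depend on $M$ but not on $n$. We show that there is $c_1>0$ such that, for all large $M$ and all $n\ge M$,
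$$F_{n+1}(b)+\frac\alpha2\sum_m\pi_m\Lambda_m\ge c_1b_n+c_1\sum_m\pi_mE_m-K_Mf_M.\tag{3.7}$$
Note that
$$F_{n+1}(b)=\sum_{j=0}^{N-1}b_{n-j}\sum_{i>j}v_{n-j+i,i}.$$

*Case (i).* Here $\Lambda_m\ge|\mu|E_m$ and $F_{n+1}(b)\ge ab_n$, so (3.7) holds.

*Case (ii).* Apply Lemma 2.4 to $u_m=\psi_m-z$ and $x_m=\varphi_m-z$. Choose $\mu/\gamma<\theta<\theta'<1$, and put $2c_2=\min\{\theta'-\theta,\ \theta\gamma-\mu\}$. For large $m$ we have $v_{m,i}\ge\theta'w_i$ for all $i$. So Lemma 2.4(a) gives
$$\Lambda_m\ge\theta'L_m-\mu E_m\ge2c_2(L_m+E_m)+\theta(S_{m-1}-S_m).\tag{3.8}$$

Choose $\eta\in(0,1)$ with $(1-\eta)^{-N}\le2$ and $4\eta KN\le c_2$. By Lemma 2.5(c), for large $M$ we have
$$|\pi_{m+1}-\pi_m|\le2\eta\pi_m,\qquad \pi_{m+j}\le2\pi_m\qquad(m\ge M,\ 0\le j\le N).$$
Since $\pi_{n+1}=1$, summation by parts gives
$$\sum_m\pi_m(S_{m-1}-S_m)=\pi_MS_{M-1}-S_n+\sum_m(\pi_{m+1}-\pi_m)S_m .$$
By Lemma 2.4(b), the last sum has modulus at most
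$$4\eta KN\sum_m\pi_m(L_m+E_m)+K_M\pi_M,$$
where the second term collects the $L_l+E_l$ with $l<M$. Thus (3.8) and $a\pi_M\le f_M$ yield
$$\sum_m\pi_m\Lambda_m\ge c_2\sum_m\pi_mE_m-\theta S_n-K_Mf_M .$$
By Lemmas 2.4(c) and 2.1(a), $\frac\alpha2S_n\le\sum_jt_jb_{n-j}$. Also $F_{n+1}(b)\ge\theta'\sum_jt_jb_{n-j}$. Since $t_0=1$, we obtain (3.7) with $c_1=\min\{\theta'-\theta,\ \alpha c_2/2\}$.

**Step 4. Conclusion.** Let $c=\min\{c_0,c_1\}$ and $\varepsilon>0$. Fix $M$ so large that (3.7) holds and that (3.5) and (3.6) hold for $m\ge M$. Multiply (3.5) by $\pi_m$ and sum. By Lemma 2.5(a), the bound $F_M(b)\le K_Mf_M$, and (3.7),
$$c_1b_n\le K_Mf_M+\sum_m\pi_m\Big(\lambda_ms_m-c\big(E_m+\sigma_m\|\Delta_m\|^2\big)\Big).$$
By (3.6) and Lemma 2.5(b), the last sum is at most $\varepsilon N$, and $f_M\to0$ as $n\to\infty$. Since $\varepsilon$ is arbitrary, $b_n\to0$. By convexity,
$$G(z,p_{m+1})\le\kappa_mG(z,\hat p)+(1-\kappa_m)b_m\to0 .$$
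Lemma 2.1(a) now gives $\psi_m\to z$ and $\phi_m\to z$. □

**Remark 3.4.** Case (i) contains [7, Theorem 3.3], where $w_{m,1}\ge1/2$ and $z=\Pi_\Theta^e(\phi_1)$. It also covers nonsmooth kernels such as $e(x)=\|x\|_1+\frac12\|x\|^2$ on $\mathbb R^d$.

## 4. Main Results: MULTI-STEP INERTIAL BREGMAN PROJECTION ADAPTIVE ALGORITHM

For consistent problems, the larger stepsizes are available without knowledge of $\|A\|$.

**Algorithm 4.1.** *Fix $\rho>0$. Run Algorithm 3.1 with stepsizes satisfying*
$$\liminf_m\sigma_m>0,\qquad\sigma_m\|A^*r_m\|^2\le\rho\alpha\|r_m\|^2.\tag{4.1}$$

**Lemma 4.2.** *If (1.1) is consistent, then the rule*
$$\sigma_m=\begin{cases}\rho\alpha\|r_m\|^2/\|A^*r_m\|^2,&r_m\ne0,\\1,&r_m=0,\end{cases}\tag{4.2}$$
*is well defined and satisfies (4.1).*

*Proof.* For $x\in\Theta$ we have $\langle A^*r_m,\varphi_m-x\rangle\ge\|r_m\|^2$. So $r_m\ne0$ implies $A^*r_m\neq0$. Moreover, $\sigma_m\ge\min\{1,\rho\alpha/\|A\|^2\}$. □

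**Theorem 4.3.** *Assume (A1)–(A3) and that (1.1) is consistent. Suppose that either $\liminf_m w_{m,1}>0$ and $\rho<2$, or the weights converge to a memory $w$ and $\rho<2+2\gamma(w)$. Then the sequence $\{\phi_m\}$ of Algorithm 4.1 converges strongly to the minimizer of $G(\cdot,\hat p)$ on $\Theta$.*

*Proof.* Consistency gives $r^*=0$, so $\Delta_m=r_m$ and (4.1) implies (3.4). The proof of Theorem 3.3 applies unchanged. □

**Remark 4.4.** The adaptive rule of [7, Section 4] satisfies (4.1) with $\rho<2$. Hence Theorem 4.3 contains [7, Theorem 4.3].

## 5. Main Results: SHARPNESS OF THE STEPSIZE BOUNDS

In this section the weights are constant and equal to a memory $w$.

**Theorem 5.1.** *Let $\sigma>3-\beta(w)$. There exist*

- *a consistent finite-dimensional SFP with $\|A\|=1$, $Q=\{0\}$ and $C$ a polytope,*
- *a $C^\infty$, $1$-strongly convex kernel with Lipschitz gradient, and*
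- *starting points $p_0,\dots,p_{N-1}$,*

*with the following property. For every anchor there is $\kappa^*>0$ such that Algorithm 3.1, with $\sigma_m\equiv\sigma$ and any admissible $\{\kappa_m\}\subset(0,\kappa^*]$, satisfies $\|A\phi_m\|\to1$. In particular, no cluster point of $\{\phi_m\}$ solves the SFP.*

*Proof.* Write $\beta=\beta(w)$ and $J=\{i:w_i>0\}$, and let $W(\zeta_0)=-\beta$ with $|\zeta_0|=1$. We will construct $A$, $e$ and $P$-periodic sequences $u_j,x_j,q_j$. With $\hat y_j=\sum_iw_iq_{j-i}$, they will satisfy
$$\nabla e(u_j)=q_j,\qquad\nabla e(x_j)=\hat y_j,\qquad\|Au_j\|=1,\qquad\sum_{j=1}^PAu_j=0,\tag{5.1}$$
$$\langle\hat y_j-\sigma A^*Ax_j-q_j,\ u_j-u_{j+k}\rangle>0\qquad(k\not\equiv0\bmod P).\tag{5.2}$$

**Step 1. These conditions suffice.** Let $C$ be the convex hull of the $u_j$. Their centroid solves the SFP. By (5.2), Lemma 2.1(b) and the continuity of $\nabla e^*$, there is $\delta>0$ such that
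$$\|y_m-\hat y_m\|\le\delta\quad\Longrightarrow\quad\psi_m=u_m\ \text{ and }\ \xi_m=q_m .$$
Start from $p_{j+1}=q_j$ for $-1\le j\le N-2$, and choose $\kappa^*$ with $\kappa^*\max_j\|\hat p-q_j\|\le\delta$. By induction, $\psi_m=u_m$ and
$$\|p_{m+1}-q_m\|=\kappa_m\|\hat p-q_m\|\le\delta$$
for all $m\ge N-1$. Hence $\phi_{m+1}-u_m\to0$, as required.

If $\beta=1$, then $\zeta_0=-1$ and every $i\in J$ is odd. In this case (5.1) and (5.2) hold on $\mathbb R$ with $P=2$, $A=1$, $e(x)=x^2/2$ and $u_j=q_j=-x_j=(-1)^j$. From now on, assume $\beta<1$.

**Step 2. Parameters.** Choose $\nu$ with $3-\beta<\nu(1+\beta)<\sigma$. Then $\nu>1$, and
$$\omega:=\min\{\nu(1+\beta)-3+\beta,\ (\nu-1)(1-\beta)\}>0 .$$
Since $\zeta_0\neq1$, Dirichlet's approximation theorem provides primitive $d$-th roots of unity $\zeta$, with $d\ge2$, for which $d|\zeta-\zeta_0|$ is arbitrarily small. Fix one such that $\epsilon_0=W(\zeta)+\beta$ satisfies
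$$(\nu+1)|\epsilon_0|<\omega,\qquad\tfrac12\nu d|\epsilon_0|<\sigma-\nu(1+\beta).\tag{5.3}$$
Let $P=2Nd$, and read all indices modulo $P$. We use the following fact:
$$\emptyset\ne X\subset\{1,\dots,N\},\ \ k\neq0\quad\Longrightarrow\quad X+k\not\subset X.\tag{5.4}$$
To see it, represent $k$ in $(-P/2,P/2]$, and shift the largest element of $X$ if $k>0$ and the smallest if $k<0$.

Put $c_k=\operatorname{Re}\zeta^k$, $w_*=\min_{i\in J}w_i$ and $J'=\{i\in J:d\nmid i\}$. Note that $1\in J'$. For a small $\eta\in(0,1)$, define
$$\chi_k=\begin{cases}0,&k\in J'\cup\{0\},\\1,&d\mid k,\ k\ne0,\\3/w_*,&\text{otherwise,}\end{cases}\qquad
g_k=\nu(1-c_k)+\eta\chi_k,\qquad
\ell_k=\begin{cases}1+c_k+\eta,&k\in J,\\6/w_*,&k\notin J.\end{cases}$$
A bar denotes the average $\bar g_k=\sum_iw_ig_{k+i}$, and likewise for the other sequences. Thus $\bar c_k=-\beta c_k+\operatorname{Re}(\zeta^k\epsilon_0)$.

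**Step 3. The points.** Regard $H_1=\mathbb C\oplus\mathbb R^P\oplus\mathbb R^P$ and $H_2=\mathbb C$ as real Hilbert spaces, and let $A$ be the first coordinate map. Let $\mathbf a_j$ and $\mathbf b_j$ be the standard bases of the two copies of $\mathbb R^P$. Set
$$u_j=\zeta^j+\sqrt{\eta/2}\,\mathbf a_j,\qquad x_j=-\zeta^j+\sqrt{\eta/2}\,\mathbf b_j .$$
These $2P$ vectors are linearly independent. So there are vectors $q_j$ with
$$\langle q_j,u_{j+k}\rangle=-g_k,\qquad\langle q_j,x_{j+k}\rangle=-\ell_k\qquad\text{for all }k.$$
Consequently $\langle\hat y_j,u_{j+k}\rangle=-\bar g_k$ and $\langle\hat y_j,x_{j+k}\rangle=-\bar\ell_k$. The last two conditions in (5.1) are clear.

**Step 4. The kernel.** Associate $p_v=q_j$ with $v=u_j$, and $p_v=\hat y_j$ with $v=x_j$. We claim that, for small $\eta$, any two distinct points $v,v'$ among the $u_j$ and $x_j$ satisfy
$$\langle p_v,v-v'\rangle>\tfrac12\|v-v'\|^2.\tag{5.5}$$
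There are four cases.

- For $(v,v')=(u_j,u_{j+k})$ with $k\ne0$, we need $g_k>1-c_k+\eta/2$. If $d\mid k$, then $c_k=1$ and $g_k=\eta$. Otherwise $(\nu-1)(1-c_k)>0$, and a small $\eta$ suffices.

- For $(u_j,x_{j+k})$, we need $\ell_k>1+c_k+\eta/2$. This holds by definition.

- For $(x_j,x_{j+k})$ with $k\ne0$, we need $\bar\ell_k-\bar\ell_0>1-c_k+\eta/2$. This holds because $\bar\ell_0\le3$, while $\bar\ell_k\ge6$ by (5.4) with $X=J$.

- For $(x_j,u_{j+k})$, we need $\bar g_k-\bar\ell_0>1+c_k+\eta/2$. We have $\bar g_k\ge\nu(1+\beta c_k)-\nu|\epsilon_0|$ and $\bar\ell_0\le1-\beta+|\epsilon_0|+\eta$. The affine function $s\mapsto\nu(1+\beta s)-2+\beta-s$ is at least $\omega$ at $s=\pm1$, and hence at $s=c_k$. So (5.3) gives the inequality for small $\eta$.

Now define the affine functions
$$l_v(x)=-\tfrac12\|v\|^2+\langle p_v-v,x-v\rangle .$$
Inequality (5.5) says precisely that $l_{v'}(v')>l_v(v')$ for $v\ne v'$. So the convex Lipschitz function $\max_vl_v$ coincides with $l_v$ near each $v$. Convolve it with a smooth, even, nonnegative mollifier of small support. The result $e_0$ is convex and $C^\infty$, has a Lipschitz gradient, and still equals $l_v$ near $v$. Then $e=\frac12\|\cdot\|^2+e_0$ satisfies $\nabla e(v)=p_v$, which completes (5.1).

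**Step 5. Verification of (5.2).** Its left side equals
$$\begin{aligned}
\bar g_k-\bar g_0+\sigma(1-c_k)-g_k={}&\big(\sigma-\nu(1+\beta)\big)(1-c_k)+\nu\operatorname{Re}\big((1-\zeta^k)\epsilon_0\big)\\
&+\eta(\bar\chi_k-\bar\chi_0-\chi_k).
\end{aligned}$$

Suppose $d\nmid k$. Then $|1-\zeta^k|\ge4/d$. Since $1-c_k=\frac12|1-\zeta^k|^2$, this gives $|1-\zeta^k|\le\frac d2(1-c_k)$. By (5.3), the first two terms have a positive sum, so the whole expression is positive for small $\eta$.

Suppose $d\mid k$ and $k\neq0$. Then the first two terms vanish. By (5.4), some $i\in J'$ has $k+i\notin J'$, and $d\nmid k+i$. Hence $\bar\chi_k\ge3$, while $\bar\chi_0\le1$ and $\chi_k=1$. The expression is again positive.

Only finitely many smallness conditions were imposed on $\eta$, so the proof is complete. □

Define the *threshold* $\rho^*(w)$ as the supremum of the numbers $\rho$ with the following property: for all data satisfying (A1)–(A3), every run of Algorithm 3.1 with constant weights $w$ and
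$$0<\liminf\sigma_m\le\limsup\sigma_m<\rho\,\alpha/\|A\|^2$$
converges strongly to $z$.

**Theorem 5.2.**

(a) *Every memory satisfies $2+2\gamma(w)\le\rho^*(w)\le3-\beta(w)$.*

(b) *Let $w=(1-\varpi,\varpi-\tau,\tau)$ with $0\le\tau\le\varpi<1$. Then*
$$0\le2(1+\varpi-\tau)-\rho^*(w)\le\frac{8\,[\varpi(\varpi+\tau)-\tau(1+\tau)]_+}{1+3\varpi+5\tau}.$$
*In particular,*
$$\rho^*(w)=2(1+\varpi-\tau)\qquad\text{whenever}\qquad\varpi(\varpi+\tau)\le\tau(1+\tau).$$
*Moreover, $\rho^*(w)>2$ if and only if $\tau<\varpi$.*

(c) *The supremum of $\rho^*(w)$ over all memories of all finite lengths is $3$, and it is not attained.*

*Proof.* Part (a) combines Theorems 3.3 and 5.1. Part (b) follows from (a), Lemma 2.3, and the inequality $\beta(w)\ge-W(-1)=1-2(\varpi-\tau)$.

For (c), Lemma 2.3 and (a) give $\rho^*(w)<3$. Now fix $q\in(0,1)$, and take $w_i=(1-q)q^{i-1}$ for $i<N$ and $w_N=q^{N-1}$. Then $t_j=q^j$. Since $\sum i^2q^i<\infty$, both $T$ and $R$ converge uniformly on the unit circle as $N\to\infty$. Using $2\operatorname{Re}(1-W)=|1-\zeta|^2R$, we find the limits
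$$T(\zeta)\to\frac1{1-q\zeta},\qquad R(\zeta)\to\frac{1+q}{|1-q\zeta|^2}.$$
Hence $\gamma(w)\to q/(1+q)$. Letting $q\uparrow1$ in the lower bound of (a) proves (c). □

**Remark 5.3.** The examples in Theorem 5.1 satisfy the assumptions of [7] on the kernel and the problem. So Theorem 5.2 also holds within that smaller class. In these examples $\|A^*r_m\|=\|r_m\|$, so the same bounds hold for the admissible range of $\rho$ in the adaptive rule (4.2).

As an illustration, if $\tau=\varpi/2$ and $\varpi\le2/5$, the threshold is exactly $2+\varpi$. The choice $(\varpi,\tau)=(2/5,1/5)$ gives $12/5$.

**Remark 5.4.** The safeguard (1.3) prevents this gain. Take $e(x)=x^2/2$ on $\mathbb R$, $A=1$, $C=[-1,1]$, $Q=\{0\}$, $\phi_0=\phi_1=\phi_2=1$ and $\sigma_m\equiv\sigma>2$. Under (1.3), we have $|\varphi_m-\phi_m|\le\vartheta_m$ and $|\phi_{m+1}-\psi_m|\le2\kappa_m$. If
$$\sup\vartheta_m+2\sup\kappa_m\le1-\frac1{\sigma-1},$$
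then induction gives $\psi_m=(-1)^{m+1}$. So the constant $2$ is optimal for the safeguarded algorithm, and therefore also in Theorem 3.3(i).

**Remark 5.5.** We have not determined $\rho^*(w)$ when the two bounds in Theorem 5.2(a) differ. In the two-step case, the gap is at most $8\varpi^2$. We also make no general claim about the stepsize exactly at the threshold, or about rates of convergence.
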